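# A Population Switching Theorem for Analyzing Recombination in Evolutionary Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Markov Chain Switching Theorem of Yu, Qian and Zhou, like its successor switch analysis, compares the mean runtime of an evolutionary algorithm (EA) with that of a reference chain. We extend it to nonlinear functions of the runtime and to $\mu$ interacting individuals with negatively dependent steps. The only other inputs are the mean hitting times of a finite reference chain for *one* individual and the one-step means of each individual. If every individual progresses at least as fast as the reference in every state, we obtain the best possible upper bound on every nondecreasing concave function of the first hitting time. The reverse condition gives the best possible lower bound on every nondecreasing convex function of the last hitting time. Both bounds are attained by independent copies of an explicit chain. We also give conditions for comparing with copies of the reference itself. As an application, we consider an EA in which each offspring competes only with its parent. On OneMax, uniform recombination with mates at least as fit, followed by bitwise mutation of rate at most $1/2$, never increases its expected runtime, for any problem size and population size.

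## 1 Introduction

Evolutionary algorithms (EAs) search with a population, and recombination lets its members exchange information. This exchange is also what makes the runtime hard to analyze. Even when one mutating individual is well understood, several recombining individuals form a high-dimensional process, and one step can have exponentially many outcomes.

Yu, Qian and Zhou [13] approached this problem with the *Markov Chain Switching Theorem*. It scores each state by the mean remaining runtime of a reference chain. If at every time a step of the EA yields an expected score no larger than a reference step would, then the EA is no slower on average. The same authors later allowed different state spaces and additive errors [14], which led to *switch analysis* [15]; see [10] for a recent survey. These theorems bound the mean only. Moreover, to compare an EA with its mutation-only counterpart they need the hitting times of the whole reference population, which in [13] take a separate estimate already for two individuals.

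Other approaches say more from stronger information. Doerr [3] obtained stochastic domination from the probabilities of leaving fitness levels, and Lässig and Sudholt [7] used such probabilities to prove speed-ups for island models with migration. Lehre and Witt [8] derived tail bounds from the moment generating function of a step. Outside evolutionary computation, Aldous and Shepp [1] and O'Cinneide [9] proved that the Erlang law is the least variable absorption time of a continuous-time chain of given size, in variance and in convex order, respectively.

It is natural to hope that the switching condition can simply be checked for each individual. This is false: two independent individuals can both satisfy it and still be slower than two copies of the reference (Proposition 1). In this paper we identify the correct object of comparison, which we call the *ladder* of the reference, and prove the following.

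- The *Population Switching Theorem* (Theorem 1) compares $\mu$ individuals whose steps are negatively dependent with $\mu$ independent ladders. It bounds nondecreasing concave functions of the first hitting time from above, and nondecreasing convex functions of the last hitting time from below. For finite references, the theorems of [13, 14] are the case of one individual and a linear function.
- When each individual satisfies the switching condition in every state, these bounds are optimal for every reference and every $\mu$. If in addition the individuals start independently, the upper bound $\eta$ for one individual improves to $m+\eta\mu^{-1/m}$ once $\mu$ is large enough for this to be smaller. Here $m$ counts the distinct positive mean hitting times of the reference (Corollary 2).
- Truncated mean hitting times allow a comparison with the reference itself (Theorem 2). We use this to treat uniform recombination together with bitwise mutation, a combination left for future work in [13], on OneMax with mates at least as fit.

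Several ingredients are borrowed. The closest idea is that of [1, 9]: among chains with given mean hitting times, the least variable one visits them in order. For one individual with exact drift, Corollary 1 is a discrete-time counterpart of that principle. Propagating convexity through a transition matrix is a standard comparison technique (e.g., [2]). Summing one-step differences is the method of [13–15] and of [5], and drift theorems without the Markov property are also known [6]. Our contribution is the comparison for interacting populations, its optimality, and the applications.

Section 2 sets up the model and the ladder. Section 3 proves the general theorems, Section 4 applies them to LeadingOnes and OneMax, and Section 5 concludes.

## 2 Preliminaries

A *reference chain* is a homogeneous Markov chain with transition matrix $P'$ on a finite set $\mathcal Y$. It has an absorbing target $\mathcal Y^*\subsetneq\mathcal Y$ that is reachable from every state. Let $\tau'(y)$ be its hitting time from $y$. The mean $h(y)=\mathbb E[\tau'(y)]$ is the *conditional first hitting time* (CFHT). It vanishes on $\mathcal Y^*$, is at least 1 elsewhere, and satisfies $P'h=(h-1)^+$.

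A *population process* is a sequence of random vectors $X_t=(X_t^1,\dots,X_t^\mu)\in\mathcal Y^\mu$ in which a coordinate that enters $\mathcal Y^*$ stays there. It comes with $\sigma$-fields $\mathcal F_t$ for which $X_t$ is measurable, for example the history of an EA. Typically $X_t^i$ is a function of the $i$-th solution. We do not assume the Markov property. Let $T_i\le\infty$ be the time at which coordinate $i$ enters $\mathcal Y^*$. Define vectors $Z_t,A_t,B_t$ by

$$Z_t^i=h(X_t^i),\qquad A_t^i=\mathbb E[h(X_{t+1}^i)\mid\mathcal F_t],\qquad B_t^i=(P'h)(X_t^i)=(Z_t^i-1)^+ .$$

Thus $A_t^i$ is the expected score of individual $i$ after its actual step, and $B_t^i$ is its expected score after a reference step.

**The ladder.** Write $V=h(\mathcal Y)=\{0=v_0<v_1<\dots<v_m\}$. For $a\in[0,v_m]$, let $R(a)$ be the randomized rounding of $a$ to $V$. It equals $a$ if $a\in V$, and otherwise it takes the two neighboring values in $V$ with mean $a$. The *ladder* is the chain on $V$ that moves from $v$ to $R((v-1)^+)$. Let $L(a)$ be its time to reach 0 from $R(a)$.

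The ladder never moves up. In each step it leaves $v_j$ with probability $\min\{1,1/g_j\}$, where $g_j=v_j-v_{j-1}$. If all $g_j\ge1$, then $L(v_k)$ is a sum of independent geometric variables with means $g_1,\dots,g_k$.

**Two cases.** Statements written with "$\le(\ge)$" cover the following two cases. The $L_i$ are independent ladder times, $f$ is a real function on $\{0,1,2,\dots\}$, and $f(\infty)$ denotes its limit.

| | Case "$\le$" | Case "$\ge$" |
|---|---|---|
| runtime $\tau$ | $\min_i T_i$ | $\max_i T_i$ |
| $\Lambda(a)$ for $a\in[0,v_m]^\mu$ | $\min_i L_i(a_i)$ | $\max_i L_i(a_i)$ |
| *admissible* $f$ | nondecreasing, concave | nondecreasing, convex, bounded increments |
| test functions $\varphi_i\ge0$ | nondecreasing | nonincreasing |

A random vector $Z$ is *negatively dependent* if $\mathbb E\prod_i\varphi_i(Z^i)\le\prod_i\mathbb E\varphi_i(Z^i)$ for all test functions of the case at hand. This is negative orthant dependence [4]. It holds for independent coordinates, and always when $\mu=1$. Finally, put

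$$U_t(a)=\mathbb E f(t+\Lambda(a)),\qquad \tau^\circ=\Lambda(Z_0),$$

where the ladders run independently given $Z_0$.

If a function $\psi$ has monotone increments $d_s=\psi(s+1)-\psi(s)$ with a finite limit $d_\infty$, then comparing increments shows that

$$\psi(x)=\psi(0)+d_\infty x+\sum_{s\ge1}(d_{s-1}-d_s)\min\{x,s\}.\tag{1}$$

We need two lemmas.

**Lemma 1.** *We have $\mathbb E L(a)=a$, and $S_s(a)=P(L(a)>s)$ is nondecreasing in $a$ for every integer $s\ge0$. For admissible $\psi$, the function $a\mapsto\mathbb E\psi(L(a))$ is concave (convex).*

*Proof.* For $v\in V\setminus\{0\}$, the time $L(v)$ has the law of $1+L(v-1)$. The identity function on $V$ therefore solves the linear system that determines the mean hitting times of the ladder. Hence $\mathbb EL(a)=a$.

Let $H_s(a)=\mathbb E\min\{L(a),s\}$. Both $S_s$ and $H_s$ are linear between consecutive points of $V$. Such a function is nondecreasing, or concave, as soon as it agrees on $V$ with a function having that property. For $v\in V$ we have $S_0(v)=\mathbf 1\{v>0\}$, $H_0(v)=0$, and

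$$S_{s+1}(v)=S_s((v-1)^+),\qquad H_{s+1}(v)=\min\{v,1\}+H_s((v-1)^+).$$

The first recursion gives monotonicity by induction.

Suppose $H_s$ is concave. Since $H_s(0)=0$ and $H_s(a)\le a$, its slopes are at most 1. As a function of real $v$, the right side of the second recursion has slope 1 on $[0,1]$, followed by the slopes of $H_s$. It is therefore concave, and so is $H_{s+1}$.

By (1), $\mathbb E\psi(L(a))=\psi(0)+d_\infty a+\sum_{s\ge1}(d_{s-1}-d_s)H_s(a)$. The coefficients in the sum are nonnegative (nonpositive), which proves the last claim. □

**Lemma 2.** *For admissible $f$, the function $U_t$ is nondecreasing in each argument. Every negatively dependent $Z\in V^\mu$ satisfies $\mathbb EU_t(Z)\le(\ge)\,U_t(\mathbb EZ)$.*

*Proof.* Let $d_s\ge0$ be the increments of $f$. In the two cases, respectively,

$$U_t(a)=f(t)+\sum_{s\ge0}d_{t+s}\prod_iS_s(a_i),\qquad U_t(a)=f(t)+\sum_{s\ge0}d_{t+s}\Big(1-\prod_i\big(1-S_s(a_i)\big)\Big).\tag{2}$$

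Monotonicity follows from Lemma 1. Let $\tilde Z$ have independent coordinates with the same marginals as $Z$. Applying negative dependence to each product in (2) gives $\mathbb EU_t(Z)\le(\ge)\,\mathbb EU_t(\tilde Z)$.

Now fix all arguments except $a_i$, and condition on the minimum (maximum) $c$ of the other ladder times. The function $x\mapsto f(t+\min\{x,c\})$, respectively $x\mapsto f(t+\max\{x,c\})$, is admissible. By Lemma 1, $U_t$ is thus concave (convex) in each argument separately. Since the coordinates of $\tilde Z$ are independent, Jensen's inequality applies to one coordinate at a time. It gives $\mathbb EU_t(\tilde Z)\le(\ge)\,U_t(\mathbb EZ)$. □

## 3 Population Switching Theorem

**Theorem 1 (Population Switching Theorem).** *Take a reference chain, a population process and an admissible $f$. Let $\rho_t$ be real numbers whose series converges to $\rho$. Suppose that, for every $t$, the law of $Z_{t+1}$ given $\mathcal F_t$ is negatively dependent on the event $\{\tau>t\}$, and that*

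$$\mathbb E[U_{t+1}(A_t);\,\tau>t]\ \le(\ge)\ \mathbb E[U_{t+1}(B_t);\,\tau>t]+\rho_t.\tag{3}$$

*Then $\mathbb Ef(\tau)\le(\ge)\,\mathbb Ef(\tau^\circ)+\rho$.*

To recover the earlier theorems, take $\mu=1$ and $f(t)=t$. The dependence assumption is then void, $U_{t+1}(a)=t+1+a$, and $\mathbb E\tau^\circ=\mathbb Eh(X_0)$ is the mean runtime of the reference. Condition (3) becomes

$$\mathbb Eh(X_{t+1})\le(\ge)\ \mathbb E(P'h)(X_t)+\rho_t.$$

With $\rho_t=0$, this is the hypothesis of [13, Theorem 1]. If $X_t$ is the image of a chain under a map that preserves both optimality and non-optimality, it is the hypothesis of [14, Theorem 1], and of switch analysis [15] for such maps. We need not assume that $\mathbb E\tau$ is finite.

For general $\mu$ and $f$, the reference still enters only through $h$. Apart from the dependence assumption, a step of the EA enters only through the $\mu$ means $A_t^i$.

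*Proof.* Put $W_t=U_{t\wedge\tau}(Z_{t\wedge\tau})$. Each $W_t$ is bounded, and $\mathbb EW_0=\mathbb Ef(\tau^\circ)$. Since $\Lambda(Z_\tau)=0$, we have $W_t=f(\tau)$ on $\{\tau\le t\}$. This event belongs to $\mathcal F_t$ because the coordinates are absorbed.

**(a) One step.** On $\{\tau>t\}$, all coordinates of $Z_t$ are positive (at least one is positive). Letting each ladder take its first step shows that $\Lambda(Z_t)$ has the law of $1+\Lambda(B_t)$. Hence $W_t=U_{t+1}(B_t)$ on this event. On the same event, Lemma 2 gives

$$\mathbb E[W_{t+1}\mid\mathcal F_t]=\mathbb E[U_{t+1}(Z_{t+1})\mid\mathcal F_t]\le(\ge)\ U_{t+1}(A_t).$$

Off this event, $W_{t+1}=W_t$. So (3) yields $\mathbb EW_{t+1}\le(\ge)\,\mathbb EW_t+\rho_t$, and therefore

$$\mathbb EW_N\le(\ge)\ \mathbb Ef(\tau^\circ)+\sum_{t<N}\rho_t .$$

**(b) The limit.** Let $c_N=\sup_{s\ge N}(f(s+1)-f(s))$. Since $\mathbb E\Lambda(a)\le\mu v_m$,

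$$f(\tau\wedge N)\le W_N\le f(\tau\wedge N)+c_N\,\mu v_m\mathbf 1\{\tau>N\}.$$

By monotone convergence, $\mathbb Ef(\tau\wedge N)\to\mathbb Ef(\tau)$. This proves the case "$\le$".

In the case "$\ge$", we may assume $\mathbb Ef(\tau)<\infty$. Then either $\tau$ is almost surely finite or $f$ is bounded. Either way $c_NP(\tau>N)\to0$, and the claim follows. □

The function $U_t$ need not be computed if the switching condition holds for each individual.

**Corollary 1.** *Assume the negative dependence of Theorem 1, and that $A_t^i\le(\ge)\,B_t^i$ on $\{\tau>t\}$ for all $i$ and $t$. Then $\mathbb Ef(\tau)\le(\ge)\,\mathbb Ef(\tau^\circ)$ for every nondecreasing concave (convex) $f$.*

*Proof.* For admissible $f$, monotonicity of $U_{t+1}$ gives (3) with $\rho_t=0$. For a general nondecreasing convex $f$, cap its increments at $N$ and let $N\to\infty$, using monotone convergence. □

The case "$\le$" covers the mean, the expected time $\mathbb E\min\{\tau,s\}$ used under any budget $s$, and the Laplace transform. The case "$\ge$" covers all moments of order at least 1 and all exponential moments. The next corollary makes the gain from the population explicit.

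**Corollary 2.** *In the case "$\le$" of Corollary 1, suppose that the coordinates of $X_0$ are independent, and let $\eta=\max_i\mathbb Eh(X_0^i)$. Then*

$$\mathbb E\tau\le m+\eta\,\mu^{-1/m}.$$

*Proof.* Corollary 1 and Lemma 2 give $\mathbb E\tau\le\mathbb E\min_iL_i(\eta)$.

The holding time of the ladder at $v_j$ is geometric with parameter $\min\{1,1/g_j\}$. It is stochastically at most $1+g_jE_j$, where $E_1,\dots,E_m$ are independent exponential variables of mean 1. So $L(\eta)$ is stochastically at most $m+\sum_jw_jE_j$. Here the weights $w_j=g_j\mathbf 1\{v_j\le R(\eta)\}$ are independent of the $E_j$, and $\mathbb E\sum_jw_j=\eta$.

Permuting the $E_j$ by an independent uniform permutation preserves the law of this sum. After the permutation, its conditional mean given $E_1,\dots,E_m$ is $(\eta/m)\Gamma$, where $\Gamma=\sum_jE_j$. Do this independently for each $i$. The minimum is concave, so Jensen's inequality gives

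$$\mathbb E\min_iL_i(\eta)\le m+\frac\eta m\,\mathbb E\min_i\Gamma_i .$$

The hazard rate of $\Gamma$ is $\lambda(x)=\frac{x^{m-1}}{(m-1)!}\big/\sum_{j=0}^{m-1}\frac{x^j}{j!}$. It satisfies $\lambda(cx)\ge c^{m-1}\lambda(x)$ for $0<c\le1$. Integrating gives $-\ln P(\Gamma>cx)\ge-c^m\ln P(\Gamma>x)$. For $c=\mu^{-1/m}$, this says $P(\Gamma>cx)^\mu\le P(\Gamma>x)$. Hence $\mathbb E\min_i\Gamma_i\le c\,\mathbb E\Gamma=cm$. □

**Proposition 1 (Optimality).**

*(a) For every reference, every $\mu$ and every initial law, some homogeneous Markov population process satisfies the hypotheses of Corollary 1 and attains equality for all $f$.*

*(b) If a nondecreasing $f$ is not concave (convex) on $\{1,2,\dots\}$, the conclusion of Corollary 1 can fail for it, even with $\mu=1$.*

*(c) In Corollary 1, the dependence assumption cannot be dropped, and the ladders cannot be replaced by copies of the reference.*

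*(d) For all $m$, $\mu$ and $\eta\ge m$, Corollary 2 is tight up to a factor of 12.*

*Proof.* (a) Choose a state of $\mathcal Y$ for each value in $V$. Let the coordinates make independent ladder steps into these states. Then $A_t=B_t$, and $\tau$ has the law of $\tau^\circ$.

(b) Take $k\ge2$ with $f(k-1)+f(k+1)>(<)\,2f(k)$. Let the reference count down deterministically from $k$, so that $\tau^\circ=k$. Let the process move first from $k$ to $k$ or $k-2$ with equal probability, and then count down. Then $A_t=B_t$, and $\tau$ is uniform on $\{k-1,k+1\}$.

(c) Let the reference have one non-target state $y$, which it leaves with probability $1/2$. It is its own ladder. Two independent copies started at $y$ have mean first and last hitting times $4/3$ and $8/3$. For two identical copies both means are 2, which violates both bounds.

Now add a state $y'$ that leads to the target in one step, so that $h(y)=2$ and $h(y')=1$. Let two individuals move deterministically from $y$ to $y'$ and then to the target. They are independent and satisfy $A_t=B_t$. Yet $\tau=2$, while copies of the reference still give $4/3$ and $8/3$.

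(d) Take $\mu$ independent copies of the reference that starts at $m$ and decreases by 1 with probability $m/\eta$. By a union bound,

$$P(\tau\le x)\le\mu\,\frac{(xm/\eta)^m}{m!}\le\mu\,(ex/\eta)^m.$$

This is at most $1/2$ for $x=\eta\mu^{-1/m}/(2e)$. Thus $\mathbb E\tau\ge\max\{m,\eta\mu^{-1/m}/(4e)\}$, and $1+4e<12$. □

By part (c), comparing with the reference itself requires more than the means $A_t^i$. Truncated means supply what is missing. Put

$$h_s(y)=\mathbb E\min\{\tau'(y),s\},\qquad S'_s(y)=P(\tau'(y)>s),$$

and note that $h_{s+1}=\mathbf 1_{\mathcal Y\setminus\mathcal Y^*}+P'h_s$. Let $\tau'_\mu$ be the first hitting time among $\mu$ reference chains that start from $X_0$ and run independently.

**Theorem 2.** *Let $\tau=\min_iT_i$ in both directions. Suppose that, on $\{\tau>t\}$ and for all $t,s,i$,*

$$\mathbb E\Big[\prod_jS'_s(X_{t+1}^j)\Bigm|\mathcal F_t\Big]\le(\ge)\prod_j\mathbb E[S'_s(X_{t+1}^j)\mid\mathcal F_t],\tag{4}$$

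$$\mathbb E[h_s(X_{t+1}^i)\mid\mathcal F_t]\le(\ge)\ (P'h_s)(X_t^i).\tag{5}$$

*Then $\mathbb Ef(\tau)\le(\ge)\,\mathbb Ef(\tau'_\mu)$ for every nondecreasing concave $f$.*

Condition (4) holds for conditionally independent steps. Condition (5) is necessary in the following sense. Suppose a transition law at a non-target state $y$ violates (5) for some $s$. A single individual that uses this law once and then follows the reference violates the conclusion for $f(t)=\min\{t,s+1\}$.

*Proof.* Let $U'_t(y_1,\dots,y_\mu)=\mathbb Ef(t+\min_i\tau'_i(y_i))$, with independent reference runs. It has the first expansion in (2), with $S'_s$ in place of $S_s$. Condition on $\mathcal F_t$, on the event $\{\tau>t\}$. By (4), making the coordinates of $X_{t+1}$ independent can only increase (decrease) the expectation of $U'_{t+1}(X_{t+1})$.

As a function of $y_i$ alone, $U'_{t+1}$ is an average of functions $\mathbb E\psi(\tau'(y_i))$ with $\psi$ nondecreasing and concave. By (1), each of these is a constant plus a nonnegative combination of $h$ and the $h_s$. Inequality (5) extends to $h$ by letting $s\to\infty$. We may therefore replace the law of coordinate $i$ by $P'(X_t^i,\cdot)$, for one $i$ after another, and each replacement again increases (decreases) the expectation or leaves it unchanged.

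After all replacements the expectation equals $U'_t(X_t)$. Hence $W_t=U'_{t\wedge\tau}(X_{t\wedge\tau})$ satisfies $\mathbb EW_{t+1}\le(\ge)\,\mathbb EW_t$, with $\mathbb EW_0=\mathbb Ef(\tau'_\mu)$. Step (b) in the proof of Theorem 1 uses only that $f$ is nondecreasing with bounded increments, so it finishes this proof too. □

For birth-and-death references, which may move away from the target, two inequalities for the ordinary CFHT imply all of (5).

**Corollary 3.** *Let the reference on $\{0,\dots,m\}$, with target 0, move from $k\ge1$ to $k-1$ with probability $q_k>0$, move to $k+1$ with probability $p_k$ (where $p_m=0$), and stay otherwise. Let $\tau=\min_iT_i$, and assume the negative dependence of the case "$\le$". Suppose that on $\{\tau>t\}$, for all $t$ and $i$, with $k=X_t^i$ and $D=Z_t^i-Z_{t+1}^i$,*

$$\mathbb E[D\mid\mathcal F_t]\ge1,\qquad\mathbb E[D^+\mid\mathcal F_t]\ge q_k\big(h(k)-h(k-1)\big).$$

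*Then $\mathbb Ef(\tau)\le\mathbb Ef(\tau'_\mu)$ for every nondecreasing concave $f$.*

*Proof.* From $k$ the reference must pass through $k-1$. So $h$ is strictly increasing and $S'_s$ is nondecreasing, and (4) follows from negative dependence.

Fix $s$. Put $g_k=h(k)-h(k-1)$ and $r_k=(h_s(k)-h_s(k-1))/g_k$, with $g_{m+1}=r_{m+1}=0$. Off the target, $h-P'h=1$ and $h_s-P'h_s=1-S'_s$. These identities read

$$q_kg_k-p_kg_{k+1}=1,\qquad q_kg_kr_k-p_kg_{k+1}r_{k+1}=1-S'_s(k).$$

Hence $r_k$ is a weighted average of $1-S'_s(k)$ and $r_{k+1}$. Backward induction gives $0\le r_{k+1}\le r_k\le1-S'_s(k)$. Thus $h_s$ is a concave function of $h$, and

$$h_s(X_{t+1}^i)\le h_s(k)-r_{k+1}D-(r_k-r_{k+1})D^+,$$

with equality if $|X_{t+1}^i-k|\le1$. A reference step attains equality here and in both hypotheses. Taking conditional expectations gives (5), and Theorem 2 applies. □

## 4 Analysis of LeadingOnes and OneMax Problems

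### 4.1 The Evolutionary Algorithm

We keep the direct offspring selection of the (2:2)-EA in [13], and allow any population size.

**Definition 1 (($\mu$:$\mu$)-EA).** *Start with $\mu$ independent uniform strings in $\{0,1\}^n$. Until an optimum is found, repeat the following generation.*

1. *(Choice) A strategy assigns operators to each solution, and a mate from the population where needed. The strategy may be randomized and may depend on the whole history.*
2. *(Reproduction) Each solution produces one offspring.*
3. *(Selection) Each offspring replaces its own parent if it is strictly fitter.*

We use three operators.

- **One-bit mutation** flips one uniformly chosen bit.
- **Bitwise mutation** flips each bit independently with probability $p$.
- **Uniform recombination** takes each bit independently from the parent or the mate, with probability $1/2$ each.

All applications of operators are independent, with one permitted exception. Two solutions that are each other's mates may receive the two complementary outcomes of a single recombination.

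The runtime $\tau$ counts generations. Let $X_t^i$ be the number of zeros in solution $i$, and let $\mathcal F_t$ contain the history up to and including the Choice step of generation $t$.

### 4.2 Analysis

**Definition 2.** *The LeadingOnes problem is to maximize the length $LO(x)$ of the longest all-ones prefix of $x$. The OneMax problem is to maximize the number $\|x\|$ of ones.*

We consider two families of strategies.

- **M&R-LO.** Each solution $x$ uses either one-bit mutation, or uniform recombination with a mate $x'$ such that $LO(x')>LO(x)$ and $\|x'\|\ge\|x\|$.
- **M&R-OM.** Each solution $x$ uses bitwise mutation, optionally preceded by uniform recombination with a mate $x'$ such that $\|x'\|\ge\|x\|$.

In both cases the reference is the number of zeros of one mutation-only individual. So $\tau'_\mu$ is the runtime of the same EA with recombination turned off.

**Proposition 2.** *On LeadingOnes with $n\ge4$ and any $\mu$, every M&R-LO strategy satisfies $\mathbb Ef(\tau)\le\mathbb Ef(\tau'_\mu)$ for all nondecreasing concave $f$.*

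*Proof.* A one-bit mutation is accepted exactly when it flips the first zero. The reference thus moves from $k$ to $k-1$ with probability $1/n$. It has $h(k)=nk$ and is its own ladder, so $\tau^\circ$ has the law of $\tau'_\mu$. A mutating individual has $A_t^i=B_t^i$.

A recombined offspring is accepted exactly when it takes bit $LO(x)+1$ from $x'$, which has probability $1/2$. Given this, its expected gain in ones is $1+(\|x'\|-\|x\|-1)/2$. Hence

$$Z_t^i-A_t^i=\frac n4\big(1+\|x'\|-\|x\|\big)\ge1,$$

that is, $A_t^i\le B_t^i$. Mates are strictly fitter, so no two solutions are each other's mates. The steps are therefore conditionally independent, and Corollary 1 applies. □

**Remarks.** An accepted offspring here can have many more zeros than its parent, and one recombination can have exponentially many outcomes. The proof needs only their mean. It uses no estimate for the CFHT of the population, such as Proposition 1 of [13].

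We turn to OneMax. Let $M(k)$ be the number of zeros after bitwise mutation of a string with $k$ zeros. The reference is given by $(P'u)(k)=\mathbb Eu(\min\{k,M(k)\})$. The monotonicity in the next proposition is known [12]; what we need in addition is the concavity.

**Proposition 3.** *Let $0<p\le1/2$. If $u$ is nondecreasing on $\{0,\dots,n\}$, then so are $k\mapsto\mathbb Eu(M(k))$ and $P'u$. If $u$ is also concave, then both are concave.*

*Proof.* Write $q=1-p$, and let $\Delta$ be the forward difference. The first and second differences of $\mathbb Eu(M(k))$ are $(q-p)\,\mathbb E\Delta u(J_1)$ and $(q-p)^2\,\mathbb E\Delta^2u(J_2)$. Here $J_r$ is the number of zeros after mutating $n-r$ bits of which $k$ are zero. This proves both claims for $\mathbb Eu(M(k))$. Applying monotonicity to $u(\min\{k,\cdot\})$ gives

$$(P'u)(k+1)\ge\mathbb Eu(\min\{k,M(k+1)\})\ge(P'u)(k).$$

It remains to prove that $P'u$ is concave. Let $k\le n-2$ and single out two bits. Let the other bits contain $k$ zeros, and condition on their containing $j$ zeros after mutation. Put $G_{\alpha\beta}=u(\min\{k+\alpha,j+\beta\})$. The conditional values of $P'u$ at $k$, $k+1$ and $k+2$ are

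$$q^2G_{00}+2pqG_{01}+p^2G_{02},\qquad pqG_{10}+(p^2+q^2)G_{11}+pqG_{12},\qquad p^2G_{20}+2pqG_{21}+q^2G_{22}.$$

Their second difference is $q^2D_1+2pqD_2+p^2D_3$, where

$$D_1=G_{22}-2G_{11}+G_{00},\qquad D_2=G_{21}-G_{12}-G_{10}+G_{01},\qquad D_3=G_{20}-2G_{11}+G_{02}.$$

A nondecreasing concave function of a minimum is jointly concave, so $D_1\le0$ and $D_3\le0$. There are three cases.

a) If $j>k$, then $D_2=\Delta^2u(k)\le0$.

b) If $j=k$, then $D_2=0$.

c) If $j<k$, then $D_1=\Delta^2u(j)$, $D_2=-\Delta^2u(j)$ and $D_3\le\Delta^2u(j)$. The second difference is at most $(q-p)^2\Delta^2u(j)\le0$.

Averaging over $j$ completes the proof. □

**Proposition 4.** *On OneMax with any $n$, any $\mu$ and $0<p\le1/2$, every M&R-OM strategy satisfies $\mathbb Ef(\tau)\le\mathbb Ef(\tau'_\mu)$ for all nondecreasing concave $f$.*

*Proof.* The function $S'_0(k)=\mathbf 1\{k>0\}$ is nondecreasing and concave. We have $S'_{s+1}=P'S'_s$, $h_0=0$ and $h_{s+1}=S'_0+P'h_s$. By Proposition 3 and induction, every $S'_s$ is nondecreasing, and every $h_s$ is nondecreasing and concave.

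Condition on $\mathcal F_t$. Let solution $i$ have $k$ zeros, and $K_i$ zeros after the optional recombination. The choice of mate ensures $\mathbb EK_i\le k$. By Proposition 3 applied to $h_s(\min\{k,\cdot\})$, the function $w(\kappa)=\mathbb Eh_s(\min\{k,M(\kappa)\})$ is nondecreasing and concave. Jensen's inequality gives

$$\mathbb Eh_s(X_{t+1}^i)=\mathbb Ew(K_i)\le w(k)=(P'h_s)(k),$$

which is (5).

For (4), the population splits into independent singletons and complementary pairs, so it suffices to treat one pair $(i,j)$. The sum $K_i+K_j$ is constant. Given the recombination, the two mutations are independent. By Proposition 3, the conditional mean of $S'_s(X_{t+1}^i)$ is a nondecreasing function of $K_i$. That of $S'_s(X_{t+1}^j)$ is nondecreasing in $K_j$, and hence nonincreasing in $K_i$. By Chebyshev's association inequality their covariance is nonpositive, which gives (4). Theorem 2 now applies. □

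**Remarks.** Sudholt [11] proved an asymptotic speed-up by a factor of two from uniform recombination on OneMax, for a class of ($\mu+\lambda$) algorithms. Proposition 4 concerns a different selection scheme and claims no speed-up factor. It is an exact inequality that holds at every problem size and population size, for every schedule of the permitted recombinations.

## 5 Conclusion

One-step means of the reference CFHT determine more than a bound on the mean runtime. When each individual satisfies the switching condition and the steps are negatively dependent, they give optimal bounds on nondecreasing concave functions of the first hitting time, or nondecreasing convex functions of the last. Truncated CFHTs extend the comparison to the reference itself, which allowed us to handle uniform recombination together with bitwise mutation on OneMax.

Proposition 1 shows that these one-step means cannot yield stochastic domination in general. Our case studies restrict the choice of mates, and they prove that recombination does no harm without measuring how much it helps. Unrestricted mating, and LeadingOnes under bitwise mutation, are left open here.
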